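\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\M}{\mathcal{M}_{\ell}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Hadamard's bound is asymptotically attained in every order\\ over the $\ell$-th roots of unity, $\ell\geq 5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the maximal determinant problem over the $\ell$-th roots of unity asymptotically, for every $\ell\geq 5$. There is an absolute constant $c>0$ such that, at every sufficiently large order $n$, some matrix over the $\ell$-th roots has determinant of absolute value at least $(1-n^{-c})n^{n/2}$. No arithmetic condition on $n$ is needed, so the result covers the orders at which no Butson Hadamard matrix exists, and even those at which no two rows can be orthogonal. The statement is false for $\ell=2,3,4$.
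\end{abstract}

\section{Introduction}

Maximizing the determinant of a matrix whose entries come from a fixed finite set is a basic problem in design theory. For entries $\pm1$ it is Hadamard's maximal determinant problem, surveyed in \cite{BEHO,EKLO}. The benchmark for all such problems is the following inequality.

\begin{theorem}[Hadamard \cite{Hadamard}]
A complex $n\times n$ matrix $M$ with entries of modulus at most $1$ satisfies $|\det M|\leq n^{n/2}$, with equality exactly when $MM^*=nI_n$.
\end{theorem}

Let $\zeta_\ell=e^{2\pi i/\ell}$, let $\mu_\ell$ be the group it generates, and let $\M(n)$ be the set of $n\times n$ matrices over $\mu_\ell$. After Cohn's work on $\ell=4$ \cite{Cohn}, Nu\~nez Ponasso \cite{NP} posed the problem of finding
\begin{equation}
\gamma_\ell(n)=\max\{|\det M|:M\in\M(n)\}
\end{equation}
for general $\ell$. A matrix in $\M(n)$ that meets Hadamard's bound is a \emph{Butson matrix}, or a $\BH(n,\ell)$. These often fail to exist. If $\ell$ is a power of a prime not dividing $n$, then no two vectors in $\mu_\ell^n$ are orthogonal. If $n$ is odd and a prime congruent to $5$ modulo $6$ divides its square-free part, then there is no $\BH(n,6)$ \cite{Winterhof}. We ask how much determinant these obstructions cost.

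Write $\sigma_\ell(n)$ for the least modulus, possibly zero, of a sum of $n$ elements of $\mu_\ell$. The generalized Barba bound of \cite{NP} reads
\begin{equation}\label{eq-barba}
\gamma_\ell(n)^2\leq\bigl(n+(n-1)\sigma_\ell(n)\bigr)\bigl(n-\sigma_\ell(n)\bigr)^{n-1}.
\end{equation}
When $\ell\in\{2,3,4\}$ and $n$ is coprime to $\ell$ we have $\sigma_\ell(n)=1$, so that
\begin{equation}\label{eq-gap}
\gamma_\ell(n)\leq\bigl(\sqrt{2/e}+o(1)\bigr)n^{n/2}.
\end{equation}
A stronger bound for $\ell=3$ and $n\equiv2\pmod 3$ is proved in \cite{MN}, and $\sigma_5(n)$ is determined in \cite{MNT}. For $\ell=6$, inequality \eqref{eq-barba} adds nothing to Hadamard's bound, and \cite{NP} leaves this case as one that calls for other methods.

Much less is known about lower bounds. The general construction of \cite{NP} borders a Butson matrix, and reaches the fraction $e^{-1/2}+o(1)$ of Hadamard's bound at special orders such as $\ell^{2t}+1$. For $\pm1$ matrices, Brent, Osborn and Smith \cite{BOS} obtain a fraction that decays exponentially in the distance from $n$ down to a Hadamard order. Alexeev, Jasper and Mixon \cite{AJM} construct $\pm1$ matrices of all large orders with condition number at most $1+n^{-\alpha}$, for any $\alpha<17/92$, but this estimate does not give a constant fraction of Hadamard's bound. Our main result is the following, where $\|\cdot\|$ denotes the Frobenius norm.

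\begin{theorem}\label{thm-main}
There is an absolute constant $c>0$ with the following property. For every $\ell\geq5$ and every $n\geq n_0(\ell)$ there is a matrix $M\in\M(n)$ such that
\begin{equation}
\|MM^*-nI_n\|\leq n^{1-c}\qquad\text{and}\qquad|\det M|\geq(1-n^{-c})\,n^{n/2}.
\end{equation}
Consequently, for $\ell\geq2$, we have $\lim_{n\to\infty}\gamma_\ell(n)/n^{n/2}=1$ if and only if $\ell\geq5$.
\end{theorem}

Thus the constant loss in \eqref{eq-gap} is peculiar to $\ell=2,3,4$. For all other $\ell$, the bound \eqref{eq-barba} is asymptotically sharp along the full sequence of orders. For $\ell=6$ a non-zero inner product has modulus at least $1$, so all but $n^{2-2c}$ pairs of rows of $M$ are exactly orthogonal, whether or not a $\BH(n,6)$ exists.

The congruence obstruction is overcome first at square orders, using small sums of roots of unity. The resulting matrices are then combined with Butson matrices to reach every order.

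\begin{itemize}
\item[--] Section \ref{sec-general} introduces a measure of distance from orthogonality, and a construction that glues matrices of slightly different orders.
\item[--] Section \ref{sec-butson} constructs Butson matrices at orders spaced $n^{o(1)}$ apart, and nearly orthogonal matrices with a prescribed set of rows.
\item[--] Section \ref{sec-planes} uses affine planes to treat orders $q^2$ and $\lambda q^2+1$. The hypothesis $\ell\geq5$ enters only here.
\item[--] Section \ref{sec-all} proves Theorem \ref{thm-main}.
\end{itemize}

From now on $\ell\geq5$ is fixed. We let $p$ be an odd prime divisor of $\ell$ if there is one, and $p=2$ otherwise. Constants implied by $O$ and $\ll$, and the meaning of ``large'' and ``small'', may depend on $\ell$.

\section{General bounds and constructions}\label{sec-general}

\subsection{The distortion of a matrix}

\begin{definition}
For a square matrix $A$ with singular values $s_i$, put $\delta(A)=(\sum_i\log^2s_i)^{1/2}$, with $\delta(A)=\infty$ if $A$ is singular. The \emph{distortion} of $M\in\M(n)$ is $d(M)=\delta(M/\sqrt n)$.
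\end{definition}

The Butson matrices are those of distortion zero. If $H$ is a Butson matrix of order $k$, then $d(H\otimes M)=\sqrt k\,d(M)$.

\begin{lemma}\label{lem-dist}
\leavevmode
\begin{enumerate}
\item[(i)] For invertible matrices, $\delta(A^{-1})=\delta(A)$, and both $\delta(AB)$ and $\delta(A\oplus B)$ are at most $\delta(A)+\delta(B)$.
\item[(ii)] If $\delta(A)\leq1$, then $A$ is within $2\delta(A)$ of a unitary matrix. If $A$ is within $\varepsilon\leq1/2$ of a unitary matrix, then $\delta(A)\leq2\varepsilon$.
\item[(iii)] If $M\in\M(n)$ and $d(M)\leq1$, then $\|MM^*-nI_n\|\leq7n\,d(M)$ and $|\det M|\geq e^{-3d(M)^2}n^{n/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
List singular values in decreasing order. The vector $\log s(AB)$ is majorized by $\log s(A)+\log s(B)$ \cite[Chapter III]{Bhatia}, which gives the bound for $\delta(AB)$. The rest of (i) is immediate. The distance from $A$ to the unitary group is $(\sum_i(s_i-1)^2)^{1/2}$ \cite[Chapter IX]{Bhatia}, which gives (ii).

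For (iii), let $e^{x_i}$ be the singular values of $M/\sqrt n$. For $|x|\leq1$ we have $|e^{2x}-1|\leq7|x|$ and $e^{2x}-1-2x\leq6x^2$. The first inequality bounds $\|MM^*-nI_n\|$. Since $\sum_ie^{2x_i}=n$, the second gives $\sum_ix_i\geq-3\sum_ix_i^2$.
\end{proof}

Put $\Delta(a,b)=\sqrt a\,|\log(a/b)|$. By (i), every $M\in\M(a)$ satisfies
\begin{equation}\label{eq-rescale}
\delta(M/\sqrt b)\leq d(M)+\Delta(a,b).
\end{equation}
If $a/2\leq b\leq2a$, then $\Delta(a,b)\leq2|a-b|/\sqrt a$.

\subsection{Replacing rows and gluing matrices}

\begin{definition}
A \emph{blow-up} of $G\in\M(t)$ is a matrix $GS$, where each column of $S$ has exactly one non-zero entry and that entry lies in $\mu_\ell$. A matrix $M$ \emph{contains} $G$ if some $t$ rows of $M$ form a blow-up of $G$. Several matrices are contained \emph{disjointly} if they occupy disjoint sets of rows.
\end{definition}

Containment is transitive. If $H\in\M(k)$, then $H\otimes G$ contains $k$ disjoint copies of $G$.

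\begin{lemma}\label{lem-replace}
Let $G,G'\in\M(t)$, and suppose that $M\in\M(n)$ has the rows $GS$. The matrix $M'$ obtained by replacing them with $G'S$ lies in $\M(n)$, and $d(M')\leq d(M)+d(G)+d(G')$.
\end{lemma}

\begin{proof}
We may assume that all three distortions are finite. Up to the order of the rows, $M'=(G'G^{-1}\oplus I)M$. Apply Lemma \ref{lem-dist}(i).
\end{proof}

The next construction extends the block product $[H_{aj}M_j]$ (cf.\ Di\c{t}\u{a} \cite{Dita}) to matrices $M_j$ of unequal orders. The differences between the orders are absorbed by blow-ups.

\begin{proposition}\label{prop-glue}
Let $H$ be a Butson matrix of order $k$. For $1\leq j\leq k$, let $M_j\in\M(m_j)$ contain disjointly matrices $R,G_{j0},\dots,G_{jr}$, where $G_{ji}$ has order $t_{ji}$. Suppose that $R$ and the number $u=m_j-\sum_it_{ji}$ do not depend on $j$. Let $G_i\in\M(T_i)$, where $T_i=\sum_jt_{ji}$, and put $m=\sum_jm_j$. Then some $M\in\M(m)$ contains $H\otimes R$ and satisfies
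\begin{equation}\label{eq-glue}
d(M)\leq\sum_j\bigl(d(M_j)+\Delta(m_j,m/k)\bigr)+\sum_id(G_i)+\sum_{i,j}\bigl(d(G_{ji})+\Delta(t_{ji},T_i/k)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
The rows of $M_j$ consist of blow-ups $G_{ji}S_{ji}$ and a $u\times m_j$ matrix $F_j$. Arrange that the first rows of $F_j$ form the blow-up of $R$. Define
\begin{equation}
M=\begin{bmatrix}
(H\otimes I_u)(F_1\oplus\dots\oplus F_k)\\
G_0(S_{10}\oplus\dots\oplus S_{k0})\\
\vdots\\
G_r(S_{1r}\oplus\dots\oplus S_{kr})
\end{bmatrix}.
\end{equation}
This matrix has $ku+\sum_iT_i=m$ rows and entries in $\mu_\ell$, and its first block of rows contains $H\otimes R$.

We may assume that the right-hand side of \eqref{eq-glue} is finite. For a suitable permutation matrix $\Pi$,
\[
\frac M{\sqrt m}=\Biggl[\frac{H\otimes I_u}{\sqrt k}\oplus\bigoplus_i\frac{G_i}{\sqrt{T_i}}\Bigl(\bigoplus_j\frac{G_{ji}}{\sqrt{T_i/k}}\Bigr)^{-1}\Biggr]\;\Pi\;\bigoplus_j\frac{M_j}{\sqrt{m/k}}.
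\]
Now use Lemma \ref{lem-dist}(i) and \eqref{eq-rescale}.
\end{proof}

\section{Matrices at closely spaced orders}\label{sec-butson}

\subsection{Butson matrices}

We need a version of the asymptotic existence theorems of Seberry \cite{Seberry} and Craigen \cite{Craigen} that holds over $\mu_p$ and has a subpolynomial cofactor. We follow Craigen's idea of adding complementary sequences by means of anticommuting matrices. For odd $p$ this creates signs, which we remove with Gauss sums. That device goes back to Butson's construction of a $\BH(2p,p)$.

\begin{lemma}[cf.\ \cite{Butson,dLD}]\label{lem-sign}
There are matrices $R_0,R_1,C_0,C_1$ of order $p^2$ such that, for $a,b\in\{0,1\}$, the matrices $R_a/p$ and $C_b$ are unitary and all entries of $(-1)^{ab}R_aC_b$ lie in $\mu_p$.
\end{lemma}

\begin{proof}
If $p=2$, let $R_0=R_1$ be a $\BH(4,2)$ and let $C_0=C_1=I_4$. Suppose that $p$ is odd. Let $\psi$ be a non-trivial additive character of $\F_{p^2}$ and let $\chi$ be the quadratic character. The Gauss sum $g=\sum_z\psi(z^2)$ has modulus $p$. The matrices
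\[
V_\alpha(x,y)=p^{-2}\sum_z\psi\bigl(\alpha z^2+z(x-y)\bigr),\qquad\alpha,x,y\in\F_{p^2},
\]
are unitary and satisfy $V_\alpha V_{\alpha'}=V_{\alpha+\alpha'}$. For $\alpha\neq0$, completing the square shows that the entries of $V_\alpha$ lie in $p^{-2}g\chi(\alpha)\mu_p$.

Since $\sum_\alpha\chi(\alpha^2-1)=-1$, we can fix $\alpha$ with $\chi(\alpha^2-1)=-1$. Then $\alpha\neq\pm1$, and $\alpha\neq0$ because $\chi(-1)=1$. Put $\epsilon_j=\chi(\alpha-1+j)$ for $j=0,1,2$, so that $\epsilon_0\epsilon_2=-1$. Take $R_a=p^2g^{-1}\epsilon_aV_{\alpha-1+a}$ and $C_b=(\epsilon_0\epsilon_1)^bV_b$. The entries of $R_aC_b$ lie in $\epsilon_a(\epsilon_0\epsilon_1)^b\epsilon_{a+b}\,\mu_p=(-1)^{ab}\mu_p$.
\end{proof}

\begin{proposition}\label{prop-supply}
There is an integer $K_0=K_0(n)\geq3$, with $K_0=n^{o(1)}$, such that a $\BH(K_0w,p)$ exists for every $1\leq w\leq n$.
\end{proposition}

\begin{proof}
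Put $N=2p$ if $p$ is odd and $N=12$ if $p=2$. A $\BH(N,p)$ exists \cite{Butson,Hadamard}. Tensoring with Fourier matrices gives a $\BH(D,p)$, where $D=p^2N$.

\emph{Step 1: a partition.} As $\log N/\log p$ is irrational, the ratio of consecutive elements of $\mathcal G=\{p^aN^b:a,b\geq0\}$ tends to $1$. Hence, for each $\varepsilon>0$ and all sufficiently large $w$, subtracting from $w$ the largest element of $\mathcal G$ not exceeding it leaves at most $\varepsilon w$. By this greedy procedure (cf.\ \cite{DJM}), there is an integer $k=o(\log n)$, with $k\geq3$, such that every $w\leq n$ can be written as $w=g_1+\dots+g_k$ with $g_i\in\mathcal G\cup\{0\}$. Put $v=Nw$ and
\[
T_i=\{t\text{ odd}:N(g_1+\dots+g_{i-1})<|t|<N(g_1+\dots+g_i)\}.
\]
The sets $T_i=-T_i$ partition the odd residues modulo $2v$. If $g_i\neq0$, then $T_i$ is a disjoint union of $N$ translates of $\{0,2,\dots,2g_i-2\}$.

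\emph{Step 2: complementary sequences.} Say that a $D\times D$ matrix $P(z)$ has \emph{type} $T$ if each entry has the form $\sum_{t\in T}c_tz^t$ with $c_t\in\mu_p$, and $P(z)P(z)^*=D|T|I$ for $|z|=1$. A $\BH(D,p)$ has type $\{0\}$. Suppose that $P$ has type $T$, that $H$ is a $\BH(m,p)$ with $m\in\{p,N\}$, and that $T+a_1,\dots,T+a_m$ are disjoint. Then
\[
\bigl(H\diag(z^{a_1},\dots,z^{a_m})\otimes I_{D/m}\bigr)P(z)
\]
has type $\bigcup_j(T+a_j)$. Iterating, we obtain a matrix $P_i$ of type $T_i$ for each $i$, where $P_i=0$ if $g_i=0$.

\emph{Step 3: a weighing matrix.} Substitute the cyclic shift of order $2v$ for $z$, and let $P_i$ act on the $i$-th and the last factors of $(\C^D)^{\otimes k}\otimes\C^{2v}$. Then $P_iP_i^*=P_i^*P_i=D|T_i|I$, and $P_i$ commutes with $P_j$ and $P_j^*$ for $j\neq i$. Put
\[
Y_i=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\0&0\end{bmatrix}\otimes I_2^{\otimes(k-i)}\otimes P_i,\qquad X_i=Y_i+Y_i^*.
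\]
The Hermitian matrices $X_i$ anticommute and satisfy $X_i^2=D|T_i|I$. Therefore $W=\sum_iX_i$ satisfies $WW^*=DvI$.

Index the rows of $W$ by $(s,x,t)\in\F_2^k\times\Z_D^k\times\Z_{2v}$ and the columns by $(s',x',t')$. An entry is non-zero exactly when, for some $i$,
\begin{equation}\label{eq-support}
s+s'\text{ is the $i$-th unit vector},\qquad x_j=x_j'\text{ for all }j\neq i,\qquad t-t'\in T_i.
\end{equation}
It then lies in $(-1)^{a_i(s)}\mu_p$, where $a_i(s)=s_1+\dots+s_{i-1}\in\F_2$. Multiply each row by $(-1)^{\sum_ia_i(s)s_i}$. Every non-zero entry now lies in $(-1)^{\sum_ia_i(s)s_i'}\mu_p$.

\emph{Step 4: removing signs and zeros.} Replace each entry $\omega$ by the block $\omega\bigotimes_{i=1}^kR_{a_i(s)}C_{s_i'}$. This amounts to tensoring with an identity matrix and multiplying on both sides by block diagonal multiples of unitary matrices. So the new matrix $W'$ is a multiple of a unitary matrix. By Lemma \ref{lem-sign}, its non-zero blocks have all their entries in $\mu_p$.

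Divide the rows of $W'$ into classes according to the sum $x_1+\dots+x_k\in\Z_D$, the pair $\{2j,2j+1\}$ containing $t$, and the position of the row within its block. Each column has exactly one non-zero entry in each class. Indeed, in \eqref{eq-support} the parity of $t'$ determines $t$, then $t-t'$ determines $i$, and then $s$ and $x$ are determined.

A class has $\Gamma=2^{k+1}D^{k-1}$ rows. A $\BH(\Gamma,p)$ exists by tensor products, since $\Gamma=N^{2k}p^{k-3}$ for odd $p$ and $\Gamma=2^{3k-1}N^{k-1}$ for $p=2$. Multiplying the rows of each class by it gives a $\BH(K_0w,p)$, where $K_0=2N(2p^2D)^k=n^{o(1)}$.
\end{proof}

\subsection{Matrices containing a prescribed matrix}

Put $K=pK_0(n)$. A tensor product contains its factors, but its order is a multiple of theirs. The next result removes this divisibility condition. It combines Butson matrices of nearby orders by means of Kharaghani's rank-one blocks \cite{Kharaghani} and a border, in the spirit of Miyamoto \cite{Miyamoto}.

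\begin{proposition}\label{prop-host}
Let $G\in\M(\tau)$, and let $h\leq n$ be a multiple of $K$ such that $\tau K^2/\sqrt h$ is small. Then some $M\in\M(h)$ contains $G$ and satisfies
\begin{equation}
d(M)\leq\sqrt K\,d(G)+O\bigl(\tau K^2/\sqrt h\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Put $w=\tau K^2$. Write $h/p=h_0+\dots+h_{p-1}$, where $w\mid h_0$, each $h_s$ is a multiple of $K_0$, and $h_s=h/p^2+O(w)$. By Proposition \ref{prop-supply} there are Butson matrices $R$ of order $\tau K$ and $H_s$ of order $h_s$, with $H_0$ of the form $H'\otimes R$. Put $u=\min_sh_s-\tau K$, and write
\[
H_s=\begin{bmatrix}A_s&X_s\\Y_s&Z_s\end{bmatrix},\qquad A_s\text{ of order }u.
\]
The last $\tau K$ rows of $Y_0$ form a blow-up of $R$.

With all indices in $\Z_p$, define $p^2\times p$ matrices $\Phi_s$ and $p\times p^2$ matrices $\Psi_s$ by
\[
\Phi_s\bigl((a,b),j\bigr)=\zeta_p^{\,sb+ja},\qquad\Psi_s\bigl(j,(a',b')\bigr)=\zeta_p^{\,sb'+j(s-a')}.
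\]
The $\Phi_s$ placed side by side form a Butson matrix $\Phi$, and the $\Psi_s$ stacked vertically form a Butson matrix $\Psi$. The entry of $\Lambda_s=\Phi_s\Psi_s/p$ is $\zeta_p^{\,s(b+b')}$ if $a'-a=s$, and is zero otherwise. So the supports of the $\Lambda_s$ partition the set of all positions. Consequently the matrix
\begin{equation}
U=\left[\begin{array}{c|ccc}
\sum_sA_s\otimes\Lambda_s&X_0\otimes\Phi_0&\cdots&X_{p-1}\otimes\Phi_{p-1}\\\hline
Y_0\otimes\Psi_0&pZ_0\otimes I_p&&\\
\vdots&&\ddots&\\
Y_{p-1}\otimes\Psi_{p-1}&&&pZ_{p-1}\otimes I_p
\end{array}\right],
\end{equation}
of order $h$, has entries in $\mu_\ell$ outside its lower right corner.

The matrix $U$ arises from $\bigoplus_spH_s\otimes I_p$ by applying the unitary matrix $I_u\otimes\Phi/p$ to the rows that meet the blocks $A_s$, and $I_u\otimes\Psi/p$ to the corresponding columns. Hence the singular values of $U/\sqrt h$ are $p\sqrt{h_s/h}=1+O(w/h)$, and $U/\sqrt h$ is within $O(w/\sqrt h)$ of a unitary matrix.

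Some $\tau K$ rows of $Y_0\otimes\Psi_0$ form a blow-up of $R$. Overwrite the corner with elements of $\mu_\ell$ in such a way that these rows extend to a blow-up of $R$. The corner has order $O(w)$ and bounded entries, so this changes $U$ by $O(w)$ in norm. By Lemma \ref{lem-dist}(ii) the result has distortion $O(w/\sqrt h)$. Finally, use Lemma \ref{lem-replace} to replace $R$ by $H''\otimes G$, where $H''$ is a Butson matrix of order $K$.
\end{proof}

\section{Lower bounds from affine planes}\label{sec-planes}

\subsection{Square orders}

\begin{lemma}\label{lem-sums}
For $\ell\geq5$ we have $\sigma_\ell(N)\ll N^{-1/3}$.
\end{lemma}

\begin{proof}
There is a sum $\alpha$ of $m\in\{2,3\}$ elements of $\mu_\ell$ with $p\nmid m$ and $|\alpha|<2/3$. If $p$ is odd, take $\alpha=1+\zeta_\ell^{\lfloor\ell/2\rfloor}$, of modulus at most $2\sin(\pi/10)$. If $p=2$, then $8\mid\ell$, and we take $\alpha=1+\zeta_8^3+\zeta_8^5=1-\sqrt2$.

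For large $N$, let $j$ be maximal with $3^jp\leq N$, and choose $0\leq a<p$ with $am^j\equiv N\pmod p$. The number $a\alpha^j$ is a sum of $am^j\leq N$ elements of $\mu_\ell$. Adding vanishing sums of length $p$ brings the length to $N$. So $\sigma_\ell(N)\leq p(2/3)^j\ll N^{-1/3}$.
\end{proof}

Let $q$ be a prime power, and let $\theta$ run over the $q+1$ lines through the origin of $\F_q^2$. Let $L_\theta$ be the $(0,1)$-matrix indexed by $\F_q^2$ with $L_\theta(P,P')=1$ exactly when $P-P'\in\theta$. Given matrices $H_\theta$ of order $\lambda$, put
\begin{equation}\label{eq-spread}
A=\sum_\theta H_\theta\otimes L_\theta,\qquad S=\sum_\theta H_\theta.
\end{equation}
The $\lambda\times\lambda$ block of $A$ at $(P,P')$ is $S$ if $P=P'$, and is one of the $H_\theta$ otherwise. A non-trivial character of $\F_q^2$ is trivial on exactly one line $\theta$. Passing to the basis of characters therefore gives a unitary similarity
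\begin{equation}\label{eq-diagonal}
A\sim qS\oplus\bigoplus_\theta(qH_\theta)^{\oplus(q-1)},
\end{equation}
in which $qS$ acts on $\C^\lambda\otimes\mathbf 1$. This is the calculation behind Dillon's partial spread construction \cite{Dillon}. The next result is an approximate form of a theorem of Schmidt, Wong and Xiang, who obtain a $\BH(q^2,\ell)$ when $\sigma_\ell(q)=0$.

\begin{proposition}[cf.\ \cite{SWX}]\label{prop-square}
For every large prime power $q$ there is $M\in\M(q^2)$ with $d(M)\leq4\sigma_\ell(q)\ll q^{-1/3}$.
\end{proposition}

\begin{proof}
Take $\lambda=1$. Let one $H_\theta$ equal $1$, and let the other $q$ be elements of $\mu_\ell$ whose sum has modulus $\sigma_\ell(q)$. Then $M=A+(1-S)I$ lies in $\M(q^2)$, and $\|M-A\|=q\sigma_\ell(q)$. By \eqref{eq-diagonal}, $A/q$ is within $\sigma_\ell(q)$ of a unitary matrix. Apply Lemma \ref{lem-dist}(ii).
\end{proof}

\begin{example}
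Let $\ell=5$ and $q=11$. Give six lines the value $1$, three the value $\zeta_5^2$, and three the value $\zeta_5^3$. With $\phi=(1+\sqrt5)/2$ and $x=(5-3\phi)/11$, formula \eqref{eq-diagonal} gives
\[
|\det M|/121^{121/2}=(1+10x)(1-x)^{60}(1+\phi x+x^2)^{30}\approx0.966,
\]
although no two rows of $M$ are orthogonal. For $\ell=2,3,4$, inequality \eqref{eq-barba} limits this ratio to about $0.858$ at the same order.
\end{example}

\subsection{Orders of the form $\lambda q^2+1$}

The matrix $S$ in \eqref{eq-spread} can be prescribed approximately, even if every $H_\theta$ has to be a Butson matrix.

\begin{lemma}\label{lem-decompose}
Let $\lambda$ be large, and suppose that there is a Butson matrix $H$ of order $\lambda$. For every $B\in\M(\lambda)$ and every $m\geq\lambda^{23}$, there is a sum $S$ of $m$ Butson matrices with $\|S-B\|\leq1$.
\end{lemma}

\begin{proof}
Put $N=\lambda^{10}$ and $\varepsilon=\sup_{N'\geq N-1}\sigma_\ell(N')\ll\lambda^{-10/3}$. Choose $\alpha_\nu,\alpha'_\nu\in\mu_\ell$ for $1\leq\nu\leq N$ with $|\sum_\nu\alpha_\nu|\leq\varepsilon$ and $|\sum_\nu\alpha'_\nu-1|\leq\varepsilon$. Let $D_{i\nu}$ be the diagonal matrix with $\alpha'_\nu$ in position $i$ and $\alpha_\nu$ in all other positions. Then $\sum_\nu D_{i\nu}$ differs entrywise by at most $\varepsilon$ from the $i$-th diagonal matrix unit. It follows that
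\[
\sum_{i,j}\sum_{\nu,\nu'}B_{ij}\overline{H_{ij}}\;D_{i\nu}HD_{j\nu'},
\]
a sum of $\lambda^{22}$ Butson matrices, differs entrywise from $B$ by at most $3\lambda^2\varepsilon$. Add $m-\lambda^{22}\geq N$ further multiples of $H$, with coefficients in $\mu_\ell$ whose sum has modulus at most $\varepsilon$. The total error has norm at most $4\lambda^3\varepsilon\leq1$.
\end{proof}

\begin{proposition}\label{prop-amplify}
Let $\lambda$ be a large order of a Butson matrix, and let $G\in\M(\lambda+1)$ have small distortion. For every prime power $q\geq\lambda^{25}$ there is $M\in\M(\lambda q^2+1)$ with
\begin{equation}\label{eq-amplify}
d(M)\ll d(G)+\lambda^{-1/2}.
\end{equation}
If $q=p^{2a}$ with $p^a\geq\lambda^{25}$, then $M$ can also be chosen to contain a Butson matrix of order $\lambda p^a$.
\end{proposition}

\begin{proof}
Write $G=\left[\begin{smallmatrix}B&x\\y&z\end{smallmatrix}\right]$ with $B$ of order $\lambda$, and fix a Butson matrix $H$ of order $\lambda$. Choose $m\equiv q+1\pmod p$ with $\lambda^{23}\leq m<\lambda^{23}+p$. Declare $m$ of the lines $\theta$ \emph{exceptional}, and assign to them the Butson matrices given by Lemma \ref{lem-decompose}. To the other lines assign matrices $\omega_\theta H$, where $\omega_\theta$ takes each value in $\mu_p$ equally often. Then $\|S-B\|\leq1$ in \eqref{eq-spread}. Put
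\[
\widetilde A=\begin{bmatrix}A&x\otimes\mathbf 1\\y\otimes\mathbf 1^{\mathsf T}&z\end{bmatrix}.
\]
By \eqref{eq-diagonal}, $\widetilde A/(q\sqrt\lambda)$ is unitarily similar to the direct sum of a unitary matrix and
\[
\frac1{\sqrt\lambda}\begin{bmatrix}S&x\\y&z/q\end{bmatrix}.
\]
This last matrix is within $2/\sqrt\lambda$ of $G/\sqrt\lambda$.

Let $M\in\M(\lambda q^2+1)$ be obtained from $\widetilde A$ by changing each of the $q^2$ diagonal blocks $S$ to $B$. Then $\|M-\widetilde A\|\leq q$. Also, every $X\in\M(b+1)$ satisfies $\|X/\sqrt b-X/\sqrt{b+1}\|\leq1/\sqrt b$. Applying this to $G$ and to $M$, we find that $M/\sqrt{\lambda q^2+1}$ is within $2d(G)+5/\sqrt\lambda$ of a unitary matrix. Lemma \ref{lem-dist}(ii) gives \eqref{eq-amplify}.

Now let $q=p^{2a}$ with $p^a\geq\lambda^{25}$, and let $\psi$ be a non-trivial additive character of $\F_q$. It takes each value in $\mu_p$ equally often. So we may arrange that the vertical line is exceptional, and that $\omega_\theta=\psi(\text{slope of }\theta)$ for every non-exceptional line. Let $V$ be an additive subgroup of $\F_q$ of order $p^a$, and consider the $\lambda p^a$ rows of $M$ indexed by $(i,(0,v))$ with $v\in V$. The entry of such a row in column $(j,(s,w))$ is
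\begin{equation}\label{eq-rows}
H_{ij}\,\psi(w/s)\,\psi(-v/s),
\end{equation}
unless $(s,w-v)$ lies on an exceptional line.

Redefine these rows by \eqref{eq-rows} whenever $s\neq0$, by $H_{ij}$ when $s=0$, and by $H_{i1}$ in the last column. Since $v\mapsto\psi(-v/s)$ is a character of $V$, they now form a blow-up of $H\otimes F_V$, where $F_V$ is the character table of $V$. At most $\lambda p^a(\lambda qm+1)$ entries have changed. After division by $\sqrt{\lambda q^2+1}$, the change has norm $O(\sqrt{\lambda m/p^a})=O(\lambda^{-1/2})$. So \eqref{eq-amplify} still holds.
\end{proof}

\section{Maximal determinants at all large orders}\label{sec-all}

We use two classical results on primes. By Linnik's theorem \cite{Linnik}, there is an absolute constant $L$ such that for each $m\geq2$ some prime $q\leq m^L$ satisfies $q\equiv1\pmod m$. By Ingham's theorem \cite{Ingham}, the interval $[z,z+z^{2/3}]$ contains a prime for all large $z$.

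\subsection{Choice of parameters}

Put $C=1020L$ and $\varepsilon=1/(4LC(100C+10))$. Let $n$ be large, and let $K=pK_0(n)=n^{o(1)}$. Every multiple of $K$ up to $n$ is the order of a Butson matrix, and we use this without further comment.

By Linnik's theorem, choose a prime $q_1\equiv1\pmod{K\lceil n^\varepsilon\rceil}$ and put $t=q_1^2-1$. In the same way choose a prime $q_2\equiv1\pmod{t^5}$ and put $\lambda=q_2^2-1$. Then
\[
K\mid t,\qquad n^{2\varepsilon}\leq t\leq n^{4L\varepsilon},\qquad t^5\mid\lambda,\qquad\lambda\leq t^{10L}.
\]
In particular $K=t^{o(1)}$. Let $a$ be minimal with $p^a\geq\lambda^{25}$, and put
\begin{equation}
\eta=t^{-1/6},\qquad k_0=\lambda/t,\qquad\rho_0=\lambda p^a,\qquad\beta=\lambda p^{4a}.
\end{equation}
We have $k_0\leq\beta\leq\lambda^{102}\leq t^C$, and hence
\begin{equation}\label{eq-room}
\beta^{100C+10}\leq n.
\end{equation}

Call an integer $k$ \emph{admissible} if $k=k_0$, or if $k=k_0q^2$ for a prime $q\geq\lambda^{25}$. Admissible integers are multiples of $t^4$. By Propositions \ref{prop-square} and \ref{prop-amplify}, there are matrices of distortion $O(\eta)$ at order $t+1$, and at order $kt+1$ for every admissible $k$.

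Let $f(m,\rho)$ be the least distortion of a matrix in $\M(m)$ that contains a Butson matrix of order $\rho$, with $f(m,\rho)=\infty$ if there is no such matrix. Proposition \ref{prop-amplify} gives
\begin{equation}\label{eq-start}
f(\beta+1,\rho_0)\ll\eta.
\end{equation}

\subsection{Reduction to smaller orders}

\begin{proposition}\label{prop-step}
Let $k$ be admissible, let $\rho\geq k^{10}$ be a multiple of $t^2$, and let $\rho^3\leq m\leq n$. Write
\[
m=kh+eK+r,\qquad K\mid h,\quad0\leq e<k,\quad0\leq r<K.
\]
For $1\leq j\leq k$, put $e_j=1$ if $j>k-e$ and $e_j=0$ otherwise. Then
\begin{equation}\label{eq-step}
f(m,t\rho)\leq\sum_{j=1}^rf(h+e_jK+1,\rho)+O(K^2\eta).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that the sum is finite. Put $m_j=h+e_jK+1$ for $j\leq r$, and $m_j=h+e_jK$ for $r<j\leq k$. Then $\sum_jm_j=m$ and $h\geq\rho^3/(2k)$. Choose $M_j\in\M(m_j)$ containing a Butson matrix of order $\rho$, as follows. For $j\leq r$, let $d(M_j)=f(m_j,\rho)$. For $j>r$, use Proposition \ref{prop-host}, which gives $d(M_j)\ll\rho K^2/\sqrt h\ll K^2k^{-9/2}$. The distortions with $j>r$ add up to $O(\eta)$.

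Next we choose the matrices $G_{ji}$ and $G_i$ of Proposition \ref{prop-glue}.
\begin{itemize}
\item[--] Let $G_{j0}$ and $G_0$ be Butson matrices of orders $k^3+e_jK$ and $k^4+eK$.
\item[--] For $1\leq i\leq r$, let $G_{ii}$ and $G_i$ have orders $t+1$ and $kt+1$, and distortion $O(\eta)$. For $j\neq i$, let $G_{ji}$ be a Butson matrix of order $t$.
\end{itemize}
The order of $G_i$ is the sum over $j$ of the orders $t_{ji}$ of the $G_{ji}$. Moreover $m_j-\sum_it_{ji}=h-k^3-rt$ for every $j$.

We now insert the $G_{ji}$ into $M_j$. Fix Butson matrices $R$ of order $\rho/t$ and $H'$ of order $t$. By Lemma \ref{lem-replace} we may assume, at no cost, that $M_j$ contains $H'\otimes R$. It then contains $t\geq r+2$ disjoint copies of $R$. By Proposition \ref{prop-host}, each $G_{ji}$ is contained in a matrix of order $\rho/t$ whose distortion is at most
\[
\sqrt K\,d(G_{ji})+O\bigl(k^3K^2\sqrt{t/\rho}\bigr)\leq\sqrt K\,d(G_{ji})+O\bigl(K^2\sqrt t/k^2\bigr).
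\]
Substitute these matrices for $r+1$ of the copies of $R$. Then $M_j$ contains $R,G_{j0},\dots,G_{jr}$ disjointly. There are at most $kK$ substitutions, and at most $r$ of the $G_{ji}$ have non-zero distortion. So, by Lemma \ref{lem-replace}, $\sum_jd(M_j)$ has grown by at most
\[
O\bigl(K^{3/2}\eta+K^3\sqrt t/k\bigr)=O(K^2\eta).
\]

Apply Proposition \ref{prop-glue}, taking for $H$ the tensor product of Butson matrices of orders $k/t^2$ and $t^2$. The resulting matrix contains $H\otimes R$, and hence a Butson matrix of order $t^2\cdot\rho/t=t\rho$. In \eqref{eq-glue}, the distortions of the $G_i$ and $G_{ji}$ add up to $O(K\eta)$. The other terms satisfy
\[
\sum_j\Delta(m_j,m/k)\ll\frac{kK}{\sqrt h},\qquad\sum_j\Delta(t_{j0},T_0/k)\ll\frac K{\sqrt k},\qquad\sum_j\Delta(t_{ji},T_i/k)\ll\frac1{\sqrt t}\quad(i\geq1).
\]
The last estimate holds because $\sum_j|t_{ji}-t-1/k|\leq2$. Together these terms contribute $O(K\eta)$, and \eqref{eq-step} follows.
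\end{proof}

Iterating with $k=k_0$ carries the single estimate \eqref{eq-start} to a sequence of intervals of fixed relative length.

\begin{lemma}\label{lem-intervals}
Let $i\geq0$, and let $h<n$ be a multiple of $K$ with $k_0^i\beta\leq h<k_0^i(\beta+K)$. Then
\begin{equation}
f(h+1,t^i\rho_0)\ll(i+1)K^2\eta.
\end{equation}
\end{lemma}

\begin{proof}
If $i=0$, then $h=\beta$ and the claim is \eqref{eq-start}. For every $i\geq0$, the number $\rho=t^i\rho_0$ is a multiple of $t^2$, and
\begin{equation}\label{eq-rho}
\rho\geq k_0^{10},\qquad\rho^3=t^{3i}\lambda^3p^{3a}\leq k_0^i\beta.
\end{equation}
Let $h$ satisfy the hypotheses for $i+1$. Since $K\mid\beta$, the number $h'=K\lfloor h/(k_0K)\rfloor$ satisfies them for $i$. Apply Proposition \ref{prop-step} with $k=k_0$ and $m=h+1$. Here $r=1$ and $e_1=0$, so
\[
f(h+1,t^{i+1}\rho_0)\leq f(h'+1,t^i\rho_0)+O(K^2\eta).
\]
The lemma follows by induction.
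\end{proof}

It remains to choose an admissible $k$ for which $n/k$ falls in one of these intervals.

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $i$ be the largest integer with $k_0^{i+1}\beta^9\leq n$. By \eqref{eq-room} we have $i\geq\lfloor100C\rfloor$. We may take $L$ to be an integer, so that $i\geq100C$. Also $i\leq1/\varepsilon$, because $k_0\geq n^\varepsilon$. The number $y=n/(k_0^{i+1}\beta)$ satisfies $\beta^8\leq y<\beta^9$.

The positive real numbers $q$ with
\[
1+1/\beta\leq y/q^2\leq1+2/\beta
\]
form an interval with left endpoint $z\geq\beta^4/2$ and length at least $z/(3\beta)\geq z^{2/3}$. By Ingham's theorem it contains a prime $q$, and $q\geq\lambda^{25}$. Thus $k=k_0q^2$ is admissible, and
\begin{equation}\label{eq-landing}
k\leq\beta^{10},\qquad k_0^i(\beta+1)\leq n/k\leq k_0^i(\beta+2).
\end{equation}

Put $\rho=t^i\rho_0$. Then $\rho\geq t^{100C}\geq\beta^{100}\geq k^{10}$, and $\rho^3\leq n$ by \eqref{eq-rho}. So Proposition \ref{prop-step} applies with $m=n$. The number $h$ defined there satisfies $h\leq n/k<h+K$. Since $3\leq K<k_0^i$, it follows from \eqref{eq-landing} that both $h$ and $h+K$ satisfy the hypotheses of Lemma \ref{lem-intervals}. The sum in \eqref{eq-step} has fewer than $K$ terms, and therefore
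\[
f(n,t\rho)\ll K^3\eta\leq n^{-\varepsilon/3+o(1)}.
\]
Lemma \ref{lem-dist}(iii) now gives both inequalities of the theorem, with $c=\varepsilon/4$. The last assertion follows from Hadamard's bound for $\ell\geq5$, and from \eqref{eq-gap} for $\ell=2,3,4$.
\end{proof}

\begin{remark}
Our constant $c$ is very small, and we have not tried to optimize it. In general, however, the error term cannot decay faster than a power of $n$. Suppose that $\ell$ is a power of $p$ and that $p\nmid n$. A sum of $n$ elements of $\mu_\ell$ is then a non-zero algebraic integer whose conjugates have modulus at most $n$. Taking norms gives $\sigma_\ell(n)^2\geq n^{2-\varphi(\ell)}$, where $\varphi$ is Euler's function. With $s=(1-1/n)\sigma_\ell(n)$, inequality \eqref{eq-barba} gives $\gamma_\ell(n)^2/n^n\leq(1+s)e^{-s}$. Hence, for all large $n$ prime to $p$,
\[
n^{2-\varphi(\ell)}\ll1-\gamma_\ell(n)/n^{n/2}\leq n^{-c}.
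\]
\end{remark}

\begin{remark}
Lemma \ref{lem-sums} fails for $\ell=2,3,4$, and our argument does not determine the asymptotics of $\gamma_\ell(n)$ in these three cases.
\end{remark}

\end{document}
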